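# Mixing Makes Controlled Contexts Cheap for Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyukkalayci, Hanna and Fragouli recently reduced linear bandits with exogenous Markovian contexts to a stationary surrogate problem. We show that a reduction of this kind holds when the learner's actions drive the contexts, the rewards are adversarial and nonlinear, the dynamics are unknown, and there are no resets. Fix a policy class $\Pi$, a class $\mathcal P$ of kernels whose convex hull mixes in time $\tau$, and any convex reward class. In the surrogate, the reward function is fixed and each chosen policy returns one independent sample from its stationary law. If the surrogate has regret $C\sqrt n$, then the single-trajectory problem with bandit feedback has policy regret $\tilde O\big(C\tau^{3/2}\sqrt{T\log(|\Pi||\mathcal P|)}\big)$. For a known kernel, $\tau^{3/2}$ improves to $\tau^{1/2}$. The main step shows that every such problem can be explored with a sampling distribution that moves slowly in total variation. We also prove that the dependence on $\mathcal P$ cannot be removed. The results are information-theoretic.

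## 1 Introduction

A robot's next location depends on how it moves, and a user's next interests depend on what was recommended. Buyukkalayci et al. (2026) study Markovian contexts in the case where this influence is absent. They replace the context process by its stationary law, and use a delay to let the chain forget the past. Their work suggests a general question. *Does mixing always make a learning problem about as easy as its stationary version?*

When actions drive the contexts and rewards vary adversarially, there is a reason to expect a negative answer. Every change of policy starts a transient, which acts like a switching cost. With bandit feedback, switching costs raise the regret from $\sqrt T$ to $T^{2/3}$ up to logarithms, even for two arms (Dekel et al., 2014). The general-purpose remedy, holding each policy for a long batch, turns a rate $T^\alpha$ into $T^{1/(2-\alpha)}$ (Arora et al., 2012).

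We prove that under mixing no such loss occurs, for any model class. The only information about the class that enters our bound is the regret of its stochastic stationary surrogate and the log-cardinalities of the policy and kernel classes. Nothing is assumed about the algorithm that attains the surrogate regret.

Two ideas give the result. First, the learner does not draw a policy from its sampling distribution. It plays one Markov policy whose stationary law is the corresponding mixture, so it pays only when the *distribution* moves. Second, the distribution can always be made to move slowly. We split the posterior into logarithmically many pieces, where piece $j$ has mass about $2^{-j}$ and is refreshed about $2^j\sqrt T$ times. We then explore for each piece separately, in a way that remains valid while that piece is out of date.

The proof uses minimax duality. It bounds expected regret and does not give an efficient algorithm.

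## 2 Related Work

Hanna et al. (2023) reduced linear bandits with i.i.d. contexts to a fixed action set, and van Erven et al. (2025) treated adversarial losses. Buyukkalayci et al. (2026) allowed exogenous Markovian contexts. We borrow their stationary surrogate and their use of delay. Our results concern controlled contexts and do not sharpen their exogenous bounds.

Even-Dar et al. (2009) studied uniformly mixing MDPs with adversarial rewards and full information, and Bhatia and Sridharan (2020) gave general full-information bounds. With bandit feedback, Neu et al. (2014) obtained $\sqrt T$ regret for a known tabular kernel whose stationary probabilities are bounded below. Dai et al. (2022) obtained $T^{2/3}$ for known communicating MDPs. Kash et al. (2024) and Cassel and Koren (2020) give reductions that *assume* a slowly changing base algorithm. Our randomized switching times are a variant of the schedule of Cassel and Koren.

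Foster et al. (2021, 2022) developed the decision-estimation coefficient for general model classes, and Liu et al. (2025) applied it to fixed dynamics with adversarial rewards. These theories reset the environment after every decision. To our knowledge, no counterpart was known for adversarial bandit feedback along a single trajectory.

Our analysis builds on the information-theoretic method of Russo and Van Roy (2016), used through minimax duality as in Bubeck et al. (2015). Our way of combining exploratory distributions adapts Lemma 4 of Lattimore (2020).

## 3 Setup and Notation

We write $\Delta(\cdot)$ for the probability simplex, $\mu(g)$ for the mean of $g$ under $\mu$, and $c$ for an absolute constant that may change between lines. The squared Hellinger distance is $H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. It is jointly convex, obeys data processing, and satisfies $\mathrm{TV}^2\le H^2\le\min\{2\mathrm{TV},\mathrm{KL}\}$. For a channel $K$, the joint law of input and output is $\mu\otimes K$.

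We use one cited inequality (Jayram, 2009; Foster et al., 2024, Lemma D.2). If two laws $\mathbb P,\mathbb Q$ on sequences have conditional laws $\mathbb P_i,\mathbb Q_i$ given the past, then
$$H^2(\mathbb P,\mathbb Q)\le 7\,\mathbb E_{\mathbb P}\sum_iH^2(\mathbb P_i,\mathbb Q_i).\tag{1}$$

**The controlled problem.** The state space and the action sets $\mathcal A(s)$ are finite, but their sizes never enter our main bounds. The learner knows:

- a finite set $\Pi$ of stationary policies;
- a finite set $\mathcal P$ of transition kernels;
- a compact convex set $\mathcal R$ of functions from state-action pairs to $[0,1]$.

An adversary fixes $P\in\mathcal P$ and $r_1,\dots,r_T\in\mathcal R$ in advance, where $T\ge4$. The initial state $s_1$ is fixed. In round $t$ the learner sees $s_t$, plays $a_t\in\mathcal A(s_t)$, observes $Y_t\sim\mathrm{Ber}(r_t(s_t,a_t))$, and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. A learner who sees $r_t(s_t,a_t)$ itself can simulate this feedback. The minimax policy regret is
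$$R_T^*=\inf_{\text{learner}}\ \sup_{P,\,r_{1:T}}\ \max_{\pi\in\Pi}\ \Big\{\mathbb E^\pi\sum_{t=1}^Tr_t(s_t,a_t)-\mathbb E\sum_{t=1}^Tr_t(s_t,a_t)\Big\},$$
where $\mathbb E^\pi$ refers to running $\pi$ from $s_1$.

**Definition 3.1 (Uniform geometric ergodicity).** The class $\mathcal P$ is uniformly geometrically ergodic if there are $C_{\rm mix}\ge1$ and $\beta<1$ with the following property. For every $P\in\operatorname{conv}\mathcal P$ and every stationary randomized policy $\pi$, the law of the state after $t$ steps from any start is within total variation $C_{\rm mix}\beta^t$ of a stationary law $\nu^P_\pi$.

We assume this throughout. The one-step contraction condition of Even-Dar et al. (2009) is preserved by convex combinations, so it suffices to check that condition on $\mathcal P$. Set
$$\delta=\frac1T,\qquad\tau=\Big\lceil\frac{\log(C_{\rm mix}T)}{1-\beta}\Big\rceil,\qquad\ell=\log(e|\mathcal P||\Pi|),\qquad\lambda=\begin{cases}1,&|\mathcal P|=1,\\ \tau,&\text{otherwise.}\end{cases}$$
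Thus $\tau$ steps of any stationary policy bring the state within $\delta$ of stationarity. Let $\mu^P_\pi$ be the stationary state-action law. For $p\in\Delta(\Pi)$ put $\mu_p^P=\sum_\pi p_\pi\mu_\pi^P$, with state marginal $\nu^P_p$.

**The stationary surrogate.** A model $M=M_{P,r}$ assigns to each policy $\pi$ the law $M(\pi)$ of $(s,a,s',Y)$, where
$$(s,a)\sim\mu^P_\pi,\qquad s'\sim P(\cdot|s,a),\qquad Y\sim\mathrm{Ber}(r(s,a)),$$
and $s',Y$ are conditionally independent. Its value is $f_M(\pi)=\mu_\pi^P(r)$, and $\mathrm{gap}_M(\pi)=\max_\Pi f_M-f_M(\pi)$. Both extend linearly to $p\in\Delta(\Pi)$.

In the surrogate problem, one unknown model with $(P,r)\in\mathcal P\times\mathcal R$ is fixed. Each round, the learner picks $\pi\in\Pi$, receives an independent sample from $M(\pi)$, and pays $\mathrm{gap}_M(\pi)$. Let $R_m^\circ$ be the minimax expected regret over $m$ rounds, and define
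$$C_T=\max\Big\{1,\ \max_{m\le T}R^\circ_m/\sqrt m\Big\}.$$

We also use a Bayesian form of the decision-estimation coefficient. With $D_p(M,M')=\sum_\pi p_\pi H^2(M(\pi),M'(\pi))$, let
$$\mathrm{dec}_\gamma=\sup_{\zeta}\ \min_{p\in\Delta(\Pi)}\ \mathbb E_{M,M'\sim\zeta}\big[\mathrm{gap}_M(p)-\gamma D_p(M,M')\big]\ \ge0 .$$
Here $\zeta$ ranges over finitely supported priors on the models with $(P,r)\in\mathcal P\times\mathcal R$, and $M,M'$ are independent.

The function $\sqrt{D_p}$ satisfies the triangle inequality, and $|f_M(p)-f_{M'}(p)|\le\sqrt{D_p(M,M')}$. The quantity $D^{\rm dyn}_p(P,P'):=D_p(M_{P,r},M_{P',r})$ does not depend on $r$. By data processing it is at most $D_p(M_{P,r},M_{P',r'})$ for all $r,r'$.

Finally, let $\mathcal X=\mathcal P\times\Pi$, with elements $x=(P_x,\pi_x)$. Given a family $(r_x)\in\mathcal R^{\mathcal X}$, write $M_x=M_{P_x,r_x}$ and
$$\mathrm{gap}_x(p)=f_{M_x}(\pi_x)-f_{M_x}(p)\in[-1,1].$$

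## 4 Known Transition Kernel

We first take $\mathcal P=\{P\}$. For $p\in\Delta(\Pi)$, the *blend* $u[p,P]$ is the stationary policy that plays $a$ at $s$ with probability $\mu_p^P(s,a)/\nu_p^P(s)$. It is arbitrary where the denominator vanishes. The next fact is classical.

**Lemma 4.1.** The blend $u=u[p,P]$ satisfies $\mu^P_u=\mu_p^P$.

*Proof.* One transition maps $\mu_\pi^P$ to $\nu_\pi^P$, so it maps $\mu_p^P$ to $\nu_p^P$. Hence $\nu_p^P$ is stationary for $u$, and the stationary law is unique. ∎

Moving from the blend of $p$ to the blend of $p'$ therefore costs about $\tau\,\mathrm{TV}(p,p')$. We need sampling distributions that explore well and move little. The following proposition provides them. We state it for general $\mathcal P$, since Section 5 uses it too.

**Proposition 4.2 (Slow exploration).** Let $\gamma>0$ and $\Gamma\ge1$ satisfy
$$\mathrm{dec}_{\gamma'}\le\Gamma/\gamma'\quad\text{for all }0<\gamma'\le\gamma.\tag{2}$$
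Let $L\ge1$ be an integer, $\kappa=2^{-L}$, and $q_1,\dots,q_n$ a martingale in $\Delta(\mathcal X)$. There are $p_m\in\Delta(\Pi)$, each a function of $q_1,\dots,q_m$, with the following properties.

1. $\mathbb E\sum_{m=2}^n\mathrm{TV}(p_m,p_{m-1})\le3L\ell/\kappa$.
2. For every $m$, every family $(r_x)$, and every $M_0=M_{P_0,r_0}$ with $P_0\in\operatorname{conv}\mathcal P$ and $r_0\in\mathcal R$,
$$\sum_xq_m(x)\,\mathrm{gap}_x(p_m)\le c\Big(\frac{L\Gamma}\gamma+L\kappa+\gamma\sum_xq_m(x)D_{p_m}(M_x,M_0)\Big).$$

*Proof Sketch.* Level $j$ keeps a snapshot of $q_m$ and refreshes it when the squared Hellinger distance to $q_m$ exceeds $\kappa2^{-j}$. An entropy argument bounds the expected number of refreshes by $2^j\ell/\kappa$. Scaled differences of consecutive snapshots have mass $2^{-j}$ and are nonnegative up to an error $O(\kappa)$. Each level thus contributes movement $O(\ell/\kappa)$.

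An old snapshot may give weight to hypotheses that have since been refuted, and these no longer yield information. We choose the exploration for each level so that discarding hypotheses costs only their mass, not $\gamma$ times their mass. See Appendix A. ∎

By minimax duality, it suffices to design a learner for each prior on $(X,r_{1:T})$, where $X\in\mathcal X$ consists of the true kernel and the comparator.

> **Algorithm 1 (Known kernel).** Divide time into blocks of $\tau$ rounds. Let $\mathcal H_m$ be the history through block $2m-2$, including the learner's coins and the state reached. For $m=1,2,\dots$:
>
> 1. Compute the posterior $q_m=\Pr(X=\cdot\mid\mathcal H_m)$.
> 2. Obtain $p_m$ from Proposition 4.2.
> 3. Set $u_m=u[p_m,P]$.
> 4. In block $2m$, toss a fair coin $\xi_m$. Run $u_m$ if $\xi_m=0$, and $u_{m-1}$ otherwise.
> 5. In block $2m+1$, run $u_m$.
>
> Block 1 runs $u_0:=u_1$.

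The delay before $u_m$ takes effect decouples it from the current state. The coins ensure that each block is free of transients with probability at least $1/2$, so the adversary cannot hide its rewards in the transients.

**Theorem 4.3.** If $|\mathcal P|=1$, then
$$R_T^*\le c\,C_T\sqrt{\tau T\ell}\,\log^2T.$$
If $\mathrm{dec}_\gamma\le\Gamma/\gamma$ for all $\gamma>0$, with $\Gamma\ge1$, then also $R_T^*\le c\sqrt{\Gamma\tau T\ell}\,\log T$.

*Proof Sketch.* The transients cost $O(\tau)$ times the movement in Proposition 4.2. The $D_{p_m}$ terms are bounded by the information gained about $X$, which totals $O(\ell)$. A separate lemma converts surrogate regret into a bound on $\mathrm{dec}_\gamma$. See Appendix C. ∎

## 5 Unknown Transition Kernel

Without the kernel, the learner cannot form the correct blend. We use the posterior mean instead.

> **Algorithm 2 (Unknown kernel).** Run Algorithm 1 with step 3 replaced by $\hat P_m=\sum_xq_m(x)P_x$ and $u_m=u[p_m,\hat P_m]$.

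**Theorem 5.1.** For every finite $\mathcal P$ satisfying Definition 3.1,
$$R_T^*\le c\,C_T\,\tau^{3/2}\sqrt{T\ell}\,\log^2T.$$
If $\mathrm{dec}_\gamma\le\Gamma/\gamma$ for all $\gamma>0$, with $\Gamma\ge1$, then also $R_T^*\le c\,\tau^{3/2}\sqrt{\Gamma T\ell}\,\log T$.

In particular, a surrogate rate $m^\alpha$ with $\alpha\ge1/2$ gives the same exponent $\alpha$ in the controlled problem. We do not claim that the power of $\tau$ is optimal.

The additional ingredient is that a wrong blend reveals its own error along the trajectory it generates.

**Lemma 5.2.** Fix $q\in\Delta(\mathcal X)$, a family $(r_x)$, and $p\in\Delta(\Pi)$. Put $\hat P=\sum_xq_xP_x$, $\bar r=\sum_xq_xr_x$, $M_0=M_{\hat P,\bar r}$ and $u=u[p,\hat P]$. Let $O_x=M_x(u)$ and $J=\sum_xq_xH^2\big(O_x,\sum_yq_yO_y\big)$. Then
$$\sum_xq_x\Big[D_p(M_x,M_0)+\mathrm{TV}\big(\mu_u^{P_x},\mu_p^{P_x}\big)^2\Big]\le c\lambda^2(J+\delta).$$

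The proof is in Appendix B. One might hope to avoid $\log|\mathcal P|$ whenever the surrogate can be solved without learning the kernel. This is impossible.

**Proposition 5.3.** For every $T$ there is an instance with $|\Pi|=2$, $C_{\rm mix}=1$, $\beta=1/2$ and $C_T=O(1)$ for which $R_T^*=\tilde\Omega(T^{2/3})$.

Appendix D gives the construction, in which $\mathcal P$ is very large.

## 6 Implications

Any guarantee for the stationary surrogate now yields a guarantee along one trajectory with adversarial rewards. We give three examples, proved in Appendix E.

### 6.1 Unstructured Rewards under Coverability

Following Xie et al. (2023), define the coverability coefficient
$$C_{\rm cov}=\max_{P\in\mathcal P}\sum_{s,a}\max_{\pi\in\Pi}\mu_\pi^P(s,a).$$

**Corollary 6.1.** Let $\mathcal R$ contain all functions with values in $[0,1]$. Then
$$R_T^*\le c\lambda^2\sqrt{C_{\rm cov}\,\tau T\ell}\,\log T.$$
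If every state has at most $A$ actions and every $P\in\mathcal P$ has rank at most $d$, then $C_{\rm cov}\le dA$.

This gives $\sqrt T$ regret against a finite policy class in mixing low-rank MDPs with unknown features, arbitrary adversarial rewards, bandit feedback and no resets.

### 6.2 Linear and Concave Surrogates

**Corollary 6.2.** Suppose the kernel is known and every reward has the form $\langle\phi(s,a),\theta\rangle$ for a known $\phi$ with values in $\mathbb R^d$. Then regret $c\,d\sqrt{\tau T}\log^{3/2}T$ is attainable against all stationary policies.

**Corollary 6.3.** Let policies $\pi_z$ be indexed by a convex body $\mathcal K$ in the unit ball of $\mathbb R^d$. Suppose $z\mapsto f_M(\pi_z)$ is concave and $1$-Lipschitz for every model $M$. Let $C\sqrt m$, with $C\ge1$, bound the expected regret of some stochastic convex bandit algorithm for such functions, for each $m\le T$. Then the regret against $\{\pi_z\}$ can be made at most
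$$c\,C\lambda\sqrt{\tau T(d\log T+\log|\mathcal P|)}\,\log^2T.$$

Agarwal et al. (2011) give $C=\mathrm{poly}(d,\log T)$. Their algorithm is designed for one fixed function, and we use nothing about it except its regret.

## Appendix A. Proof of Proposition 4.2

### A.1 Exploration That Survives the Removal of Hypotheses

**Lemma A.1.** For every $q\in\Delta(\mathcal X)$ and $\gamma>0$ there is $p=\sigma(q,\gamma)\in\Delta(\Pi)$ such that, for all families $(r_x)$, all $G\subseteq\mathcal X$, and all $M_0$ as in Proposition 4.2,
$$\sum_xq_x\,\mathrm{gap}_x(p)\le\mathrm{dec}_\gamma+120\gamma\sum_{x\in G}q_xD_p(M_x,M_0)+10\,q(G^c).$$

*Proof.* For a family $(r_x)$, a function $r_0\in\mathcal R$, and weights $\omega\in[0,1]^{\mathcal X\times\mathcal X}$, define
$$W_x=D_p(M_{P_x,r_x},M_{P_x,r_0}),\qquad E_x=\sum_yq_y\omega_{xy}D_p^{\rm dyn}(P_x,P_y),\qquad b_x=\sum_yq_y(1-\omega_{xy}),$$
$$\Phi=\sum_xq_x\big[\mathrm{gap}_x(p)-6\gamma W_x-24\gamma E_x-4b_x\big].$$
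The function $\Phi$ is continuous, linear in $p$, and jointly concave in $((r_x),r_0,\omega)$. Concavity holds because $M_{P,r}$ is affine in $r$ and $H^2$ is jointly convex.

*Step 1: each $((r_x),r_0,\omega)$ admits a $p$ with $\Phi\le\mathrm{dec}_\gamma$.* Let $F=\{x:b_x\le1/4\}$. Outside $F$ we have $\mathrm{gap}_x\le1\le4b_x$, so we may assume $q(F)>0$.

For $x,x'\in F$ we have $\sum_yq_y\omega_{xy}\omega_{x'y}\ge1/2$. Average the inequality
$$D_p^{\rm dyn}(P_x,P_{x'})\le2D^{\rm dyn}_p(P_x,P_y)+2D^{\rm dyn}_p(P_{x'},P_y)$$
over $y$ with these weights. This gives $D_p^{\rm dyn}(P_x,P_{x'})\le4(E_x+E_{x'})$. Passing through $M_{P_x,r_0}$ and $M_{P_{x'},r_0}$, we obtain for every $p$
$$D_p(M_x,M_{x'})\le3\big(W_x+W_{x'}+4E_x+4E_{x'}\big).$$
Apply the definition of $\mathrm{dec}_\gamma$ to the prior $q(\cdot|F)$ on the models $M_x$, and multiply by $q(F)$. Since $\mathrm{gap}_x\le\mathrm{gap}_{M_x}$, some $p$ satisfies
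$$\sum_{x\in F}q_x\,\mathrm{gap}_x(p)\le\mathrm{dec}_\gamma+\gamma\sum_{x\in F}q_x(6W_x+24E_x).$$
Hence $\Phi\le\mathrm{dec}_\gamma$.

*Step 2: one $p$ works for all of them.* By the minimax theorem, a single $p$ satisfies $\Phi\le\mathrm{dec}_\gamma$ for all $((r_x),r_0,\omega)$. Call it $\sigma(q,\gamma)$.

Given $(r_x)$, $G$ and $M_0=M_{P_0,r_0}$, replace $r_x$ by $r_0$ for $x\notin G$. This changes $\sum_xq_x\mathrm{gap}_x(p)$ by at most $2q(G^c)$, and makes $W_x=0$ outside $G$. Take $\omega_{xy}=\mathbf 1\{x,y\in G\}$, so that $4\sum_xq_xb_x\le8q(G^c)$.

For $x\in G$ write $D_x=D_p(M_x,M_0)$, and recall that $D_p^{\rm dyn}(P_x,P_0)\le D_x$. The triangle inequality gives $W_x\le4D_x$ and $\sum_xq_xE_x\le4\sum_{x\in G}q_xD_x$. Substituting into $\Phi\le\mathrm{dec}_\gamma$ proves the lemma. ∎

### A.2 A Slow Decomposition of the Posterior

Let $w_j=2^{-j}/(1-\kappa)$ for $j=1,\dots,L$. These weights sum to one.

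**Lemma A.2.** There are $q^j_m\in\Delta(\mathcal X)$, depending only on $q_1,\dots,q_m$, such that
$$\Big\|q_m-\sum_jw_jq_m^j\Big\|_1\le100L\kappa,\qquad\mathbb E\,\#\{m\ge2:q^j_m\ne q^j_{m-1}\}\le\frac{3\cdot2^j\ell}{2\kappa}.$$

*Proof.* Set $z_1^j=q_1$. Keep $z_m^j=z^j_{m-1}$ if $H^2(q_m,z^j_{m-1})\le\kappa2^{-j}$, and otherwise refresh to $z_m^j=q_m$. Then $H^2(q_m,z^j_m)\le\kappa2^{-j}$ always holds.

For stopping times $\varsigma\le\varsigma'\le n$, optional stopping shows that $\mathbb E\,\mathrm{KL}(q_{\varsigma'}\|q_\varsigma)$ equals the expected drop in Shannon entropy between them. Sum this over successive refresh times, capped at $n$, and use $H^2\le\mathrm{KL}$. Level $j$ is refreshed at most $2^j\ell/\kappa$ times in expectation.

Fix $m$ and drop it from the superscripted quantities. Define the signed measures
$$v^j=(1-2^{-j})z^j-(1-2^{-(j-1)})z^{j-1},$$
where the second term is zero for $j=1$. Each $v^j$ has total mass $2^{-j}$, and $\sum_jv^j=(1-\kappa)z^L$.

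To bound the negative parts, we use the following inequality for $y,z\ge0$ and $0<\epsilon\le1$:
$$((1-\epsilon)y-z)_+\le\frac4\epsilon(\sqrt y-\sqrt z)^2.$$
Indeed, if the left side is positive then $\sqrt y-\sqrt z\ge\epsilon\sqrt y/2$, while $y-z\le2\sqrt y(\sqrt y-\sqrt z)$.

Since $(1-2^{-(j-1)})/(1-2^{-j})\le1-2^{-j}$, taking $\epsilon=2^{-j}$ gives, for $j\ge2$,
$$\|v^j_-\|_1\le4\cdot2^jH^2(z^{j-1},z^j)\le24\kappa.$$
For $j=1$ the negative part is zero.

Put $q^j=v^j_+/\|v^j_+\|_1$. Then $\|2^{-j}q^j-v^j\|_1\le2\|v_-^j\|_1\le48\kappa$. Also $\|z^L-q_m\|_1\le2\kappa$. Summing over $j$ and dividing by $1-\kappa\ge1/2$ proves the first claim. The second holds because $q^j$ changes only when $z^j$ or $z^{j-1}$ does. ∎

### A.3 Combining the Levels

Define
$$p_m=\sum_jw_j\,\sigma(q^j_m,\gamma w_j).$$
Part 1 of the proposition follows from Lemma A.2 and $w_j\le2\cdot2^{-j}$.

For part 2, drop $m$. Write $p^j=\sigma(q^j,\gamma w_j)$, $\tilde q=\sum_jw_jq^j$, and $G=\{x:\tilde q_x\le2q_x\}$. Then $\tilde q(G^c)\le2\|\tilde q-q\|_1\le200L\kappa$.

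Let $g_x=f_{M_x}-f_{M_0}$. Because $\sum_jw_jf_{M_0}(p^j)=f_{M_0}(p)$,
$$\sum_x\tilde q_x\,\mathrm{gap}_x(p)=\sum_jw_j\sum_xq^j_x\big[\mathrm{gap}_x(p^j)+g_x(p^j)\big]-\sum_x\tilde q_xg_x(p).$$
Outside $G$ we use $|g_x|\le1$. On $G$ we use $|g_x(p')|\le1/\gamma'+\gamma'D_{p'}(M_x,M_0)$, with $\gamma'=\gamma w_j$ for $p'=p^j$ and $\gamma'=\gamma$ for $p'=p$. By Lemma A.1 and (2), the right side is at most
$$\frac{L(\Gamma+1)+1}{\gamma}+12\,\tilde q(G^c)+121\gamma\sum_jw_j^2\sum_{x\in G}q^j_xD_{p^j}(M_x,M_0)+\gamma\sum_{x\in G}\tilde q_xD_p(M_x,M_0).$$
On $G$ we have $w_jq^j_x\le\tilde q_x\le2q_x$. Also $\sum_jw_jD_{p^j}=D_p$. The last two terms are therefore at most $244\gamma\sum_xq_xD_p(M_x,M_0)$. Replacing $\tilde q$ by $q$ on the left side costs at most $100L\kappa$. ∎

## Appendix B. Proof of Lemma 5.2

Write $\mu_x=\mu_u^{P_x}$ and $\hat\mu=\mu_u^{\hat P}$. By Lemma 4.1, $\hat\mu=\sum_\pi p_\pi\mu^{\hat P}_\pi$. Define functions of $(s,a)$ by
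$$h_x=H^2\big(P_x(\cdot|s,a),\hat P(\cdot|s,a)\big),\qquad k_x=H^2\big(\mathrm{Ber}(r_x(s,a)),\mathrm{Ber}(\bar r(s,a))\big).$$
If $|\mathcal P|=1$, the total variation terms vanish and $\sum_xq_xD_p(M_x,M_0)=\sum_xq_x\hat\mu(k_x)=J$. We now treat the general case.

*Step 1: errors under the true law.* Let $K_x$ be either the channel $P_x$ or the channel $\mathrm{Ber}(r_x)$. Put $Q_x=\mu_x\otimes K_x$, which is a marginal of $O_x$. Let bars denote $q$-averages. Then
$$\mu_x\big(H^2(K_x,\bar K)\big)=H^2(Q_x,\mu_x\otimes\bar K)\le3\big[H^2(Q_x,\bar Q)+H^2(\bar Q,\bar\mu\otimes\bar K)+H^2(\bar\mu,\mu_x)\big].$$
By convexity, the middle term is at most $\sum_yq_yH^2(\mu_y,\bar\mu)$. By data processing, each of the three terms has $q$-average at most $J$. Hence
$$\sum_xq_x\mu_x(h_x+k_x)\le18J.\tag{3}$$

*Step 2: perturbing a stationary law.* For $P,P'\in\operatorname{conv}\mathcal P$ and any stationary policy $v$,
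$$H^2\big(\mu_v^P\otimes P,\ \mu_v^{P'}\otimes P'\big)\le c\tau\,\mu_v^P\big(H^2(P,P')\big)+c\delta.\tag{4}$$
To prove this, start both chains from $\nu_v^P$ and run $\tau+1$ transitions. By (1), the squared Hellinger distance between the path laws is at most $7(\tau+1)\mu_v^P(H^2(P,P'))$. Under $P$, the last transition has law $\mu_v^P\otimes P$. Under $P'$, its law is within $\delta$ of $\mu_v^{P'}\otimes P'$ in total variation. This proves (4).

*Step 3: errors under the estimated law.* Applying (4) with $(P,P',v)=(P_x,\hat P,u)$ and using (3),
$$\sum_xq_xH^2(\mu_x,\hat\mu)\le c\tau J+c\delta.\tag{5}$$
Pointwise, $\hat\mu\le2\mu_x+2(\sqrt{\mu_x}-\sqrt{\hat\mu})^2$, and $h_x+k_x\le4$. So (3) and (5) give
$$\sum_xq_x\hat\mu(h_x+k_x)\le c\tau J+c\delta.\tag{6}$$

*Step 4: conclusion.* Apply (4) with $(P,P',v)=(\hat P,P_x,\pi)$ and average over $\pi\sim p$. This gives
$$D_p^{\rm dyn}(P_x,\hat P)\le c\tau\hat\mu(h_x)+c\delta.$$
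The triangle inequality and convexity give
$$D_p(M_x,M_0)\le2D_p^{\rm dyn}(P_x,\hat P)+2\hat\mu(k_x),$$
$$\mathrm{TV}(\mu_x,\mu_p^{P_x})^2\le2H^2(\mu_x,\hat\mu)+2D^{\rm dyn}_p(P_x,\hat P).$$
Average over $q$ and apply (5) and (6). ∎

## Appendix C. Proofs of Theorems 4.3 and 5.1

### C.1 The Regret of the Algorithms

**Lemma C.1.** Under (2),
$$R_T^*\le c\Big(\frac{\Gamma T\log T}{\gamma}+\gamma\lambda^2\tau\ell+\lambda\sqrt{\tau T\ell}\,\log T\Big).$$

*Proof.* The claim is trivial unless $\tau\ell\le T/4$. Choose $L$ so that $\kappa=2^{-L}$ lies in $\big(\frac12\sqrt{\tau\ell/T},\sqrt{\tau\ell/T}\big]$. Then $1\le L\le c\log T$.

The learner has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on $(X,r_{1:T})$, where $X=(P,\pi^*)$. We run Algorithm 2, which is Algorithm 1 when $|\mathcal P|=1$.

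Let $n=\lceil T/(2\tau)\rceil$. For the analysis, continue the process through block $2n+2$ with $r_t=r_T$ for $t>T$. Let $\mathcal T_m$ be the set of rounds in blocks $2m+1$ and $2m+2$. The posteriors $q_m$ form a martingale, so Proposition 4.2 applies.

*Step 1: transients.* Define
$$\epsilon_m=\mathrm{TV}(\mu^P_{u_m},\mu^P_{p_m}),\qquad\vartheta_m=\mathrm{TV}(\mu^P_{u_m},\mu^P_{u_{m-1}}).$$
Then $\vartheta_1=0$, and for $m\ge2$ we have $\vartheta_m\le\epsilon_m+\epsilon_{m-1}+\mathrm{TV}(p_m,p_{m-1})$.

Let $v_k$ be the policy run in block $k\ge3$. Condition on $X$, the reward functions, all coins, and the history through block $k-2$. This determines both $v_{k-1}$ and $v_k$. The state at the start of block $k$ is then within $\delta$ of $\nu^P_{v_{k-1}}$. So every state-action pair in block $k$ has law within $\delta+\mathrm{TV}(\nu^P_{v_{k-1}},\nu^P_{v_k})$ of $\mu^P_{v_k}$.

For $t\in\mathcal T_m$ it follows that
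$$\mathbb E\,r_t(s_t,a_t)\ge\mathbb E\big[\mu^P_{p_m}(r_t)-\epsilon_m-\vartheta_m-2\vartheta_{m+1}\big]-\delta.$$
After round $\tau$, the comparator earns at most $\mu^P_{\pi^*}(r_t)+\delta$ in round $t$. Let $G_t=\mathbb E[\mu^P_{\pi^*}(r_t)-\mu^P_{p_m}(r_t)]$ for $t\in\mathcal T_m$. The Bayesian regret is at most
$$2\tau+2+\sum_{t=2\tau+1}^TG_t+c\tau\sum_{m=1}^n\mathbb E\,\epsilon_m+c\tau\sum_{m=2}^n\mathbb E\,\mathrm{TV}(p_m,p_{m-1}).\tag{7}$$

*Step 2: information.* Let $I_m=\mathbb E[\mathrm{KL}(q_{m+2}\|q_m)\mid\mathcal H_m]$. This is the information about $X$ gained between $\mathcal H_m$ and $\mathcal H_{m+2}$. Telescoping entropies gives $\sum_m\mathbb EI_m\le2\ell$.

Fix $t\in\mathcal T_m$ and condition on $\mathcal H_m$. Put
$$r_x=\mathbb E[r_t\mid X=x,\mathcal H_m],$$
which lies in $\mathcal R$ by convexity. It is arbitrary if $q_m(x)=0$. Use the notation of Lemma 5.2 with $q=q_m$ and $p=p_m$.

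Let $\mathcal E$ be the event $\{\xi_m=0\}$ if $t$ is in block $2m+1$, and $\{\xi_{m+1}=1\}$ if $t$ is in block $2m+2$. This event has probability $1/2$ and is independent of $(X,r_{1:T},\mathcal H_m)$. On $\mathcal E$, the policy $u_m$ is run in the block containing $t$ and throughout the preceding block.

Hence, given $X=x$ and $\mathcal E$, the law $\tilde O_x$ of $(s_t,a_t,s_{t+1},Y_t)$ is within $\delta$ of $O_x$ in total variation. Both this tuple and $\mathcal E$ are $\mathcal H_{m+2}$-measurable. Data processing and $H^2\le\mathrm{KL}$ give
$$I_m\ge\frac12\sum_xq_xH^2\Big(\tilde O_x,\sum_yq_y\tilde O_y\Big).$$
By the triangle inequality, $J\le6I_m+12\delta$. Lemma 5.2 now yields
$$\sum_xq_xD_{p_m}(M_x,M_0)+\mathbb E[\epsilon_m^2\mid\mathcal H_m]\le c\lambda^2(I_m+\delta).\tag{8}$$

*Step 3: summation.* With this family $(r_x)$, we have $G_t=\mathbb E\sum_xq_m(x)\mathrm{gap}_x(p_m)$. Part 2 of Proposition 4.2 and (8) give
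$$G_t\le c\big(L\Gamma/\gamma+L\kappa+\gamma\lambda^2(\mathbb EI_m+\delta)\big).$$
Each $\mathcal T_m$ contains $2\tau$ rounds, and $n\delta\le\ell$. Therefore
$$\sum_tG_t\le c\big(TL\Gamma/\gamma+TL\kappa+\gamma\lambda^2\tau\ell\big).$$
By (8) and Cauchy–Schwarz, $\sum_m\mathbb E\epsilon_m\le c\lambda\sqrt{n\ell}$. By part 1 of Proposition 4.2, the last sum in (7) is at most $3L\ell/\kappa$. Substituting $\kappa$ and $n\le T/\tau$ proves the lemma. ∎

### C.2 From Surrogate Regret to the Coefficient

The following argument is in the spirit of the lower bounds of Foster et al. (2023).

**Lemma C.2.** With $C=C_T$, we have $\mathrm{dec}_\gamma\le cC^2\log T/\gamma$ for all $0<\gamma\le C\sqrt T$.

*Proof.* Fix a prior $\zeta$. Let $\bar M(\pi)=\mathbb E_\zeta M(\pi)$ and $\bar f=\mathbb E_\zeta f_M$. Let $\bar\pi$ maximize $\bar f$, with value $\bar f^*$, and put $\alpha_M=\max f_M-\bar f^*$. Then
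$$\mathbb E_\zeta\,\mathrm{gap}_M(p)=\mathbb E_\zeta\alpha_M+\bar f^*-\bar f(p).\tag{9}$$

*Claim.* For each $m\le T$ there is $p^{(m)}\in\Delta(\Pi)$ with $\bar f^*-\bar f(p^{(m)})\le6C/\sqrt m$ such that, for every model $M$,
$$\alpha_M>\frac{5C}{\sqrt m}\quad\Longrightarrow\quad D_{p^{(m)}}(M,\bar M)\ge\frac1{112m}.$$

To prove the claim, put $\rho=C\sqrt m$ and take an $m$-round surrogate algorithm with regret at most $\rho$. Follow it through the first round $\varsigma$ at which $\sum_{i\le\varsigma}(\bar f^*-\bar f(\pi_i))>5\rho$, and play $\bar\pi$ afterwards. Set $\varsigma=m$ if there is no such round.

Let $p^{(m)}$ be the expected empirical distribution of these decisions when observations come from $\bar M$. The cumulative $\bar f$-regret never exceeds $5\rho+1\le6\rho$, which gives the first property.

Suppose $\alpha_M>5\rho/m$ but $D_{p^{(m)}}(M,\bar M)<1/(112m)$. By (1), the laws of the run under $M$ and $\bar M$ are within $1/4$ in total variation.

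Under $M$, Markov's inequality shows that $\sum_{i\le\varsigma}\mathrm{gap}_M(\pi_i)\le4\rho$ with probability at least $3/4$. So this event has probability at least $1/2$ under $\bar M$.

Under $\bar M$, the sum $\sum_{i\le m}|f_M-\bar f|(\pi_i)$ has mean at most $\sqrt{m/112}\le\rho/4$. It is therefore at most $\rho$ with probability at least $3/4$.

Both events hold on some run, and on that run
$$\sum_{i\le\varsigma}(\bar f^*-\bar f(\pi_i))+\varsigma\alpha_M\le5\rho.$$
This forces $\varsigma=m$ and then $m\alpha_M\le5\rho$, a contradiction. The claim follows.

Now let $\varepsilon=1120C/\gamma$. If $\varepsilon>1/2$, the lemma follows from $\mathrm{dec}_\gamma\le1$. Otherwise, let $j_0$ be the largest integer with $\varepsilon2^{j_0+1}\le1$. Then $4^{j_0}\le T$ and $2^{-j_0}<4\varepsilon$.

Let $p$ give weight $\varepsilon2^j$ to $p^{(4^j)}$ for $0\le j\le j_0$, and the remaining weight to $\bar\pi$. Then $\bar f^*-\bar f(p)\le6C\varepsilon(j_0+1)$.

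If $\alpha_M>5C2^{-j_0}$, let $j$ be the smallest index with $\alpha_M>5C2^{-j}$. Since $\alpha_M\le1$, we have $j\ge1$. The claim gives
$$\gamma D_p(M,\bar M)\ge\frac{\gamma\varepsilon2^{-j}}{112}=10C2^{-j}\ge\alpha_M.$$
Hence every $M$ satisfies $\alpha_M\le20C\varepsilon+\gamma D_p(M,\bar M)$. Substitute this into (9), and use $\mathbb ED_p(M,\bar M)\le\mathbb ED_p(M,M')$, which holds by convexity. ∎

### C.3 Completing the Proofs

For the bounds in terms of $\Gamma$, apply Lemma C.1 with $\gamma=\sqrt{\Gamma T/(\lambda^2\tau\ell)}$.

For the bounds in terms of $C_T$, take $\gamma=C_T\sqrt{T/(\lambda^2\tau\ell)}\le C_T\sqrt T$. By Lemma C.2, condition (2) holds with $\Gamma=cC_T^2\log T$. Lemma C.1 then gives $R_T^*\le cC_T\lambda\sqrt{\tau T\ell}\log^2T$. ∎

## Appendix D. Proof of Proposition 5.3

We use the following result of Dekel et al. (2014). For every randomized two-armed bandit player, there is a fixed loss sequence $b_t\in[0,1]^2$ on which its expected regret plus its expected number of switches is $\tilde\Omega(T^{2/3})$.

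The actions are $1$ and $2$, the class $\Pi$ consists of the two constant policies, and $\mathcal R$ contains all reward functions. The surrogate can be played as a two-armed bandit, so $C_T=O(1)$.

There are $3T^3$ ordinary states and an initial state of color $0$. Each balanced coloring $\chi$ of the ordinary states by $\{0,1,2\}$ defines a kernel. After action $a$, it picks color $0$ or color $a$ with equal probability, and moves to a uniform ordinary state of that color. Any two rows of such a kernel are within $1/2$ in total variation. This property is preserved by convex combinations, so Definition 3.1 holds with $C_{\rm mix}=1$ and $\beta=1/2$.

Draw $\chi$ uniformly. Given losses $b_t$, set
$$r_t(s,a)=\begin{cases}0,&\chi(s)=3-a,\\ 1-b_t(a)/3,&\text{otherwise.}\end{cases}$$
The constant policy $a$ earns $1-b_t(a)/3$ in every round.

Modify the process so that each new state is uniform among the *unvisited* states of its color. The two processes can be coupled to agree except with probability $T^2/T^3$. This changes the expected total reward by at most $1$.

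In the modified process, symmetry makes each new state uniform among all unvisited ordinary states, independently of its color and of the earlier colors. A two-armed bandit player can therefore simulate the process for any given learner and copy its actions.

In this simulation, $a_t$ is independent of the coin that chose the current color. If $a_t=a_{t-1}$, the expected value of $1-r_t(s_t,a_t)$ is $b_t(a_t)/3$. If $a_t\ne a_{t-1}$, it is
$$\frac12+\frac{b_t(a_t)}6\ge\frac{b_t(a_t)+1}3.$$
The learner's regret, averaged over $\chi$, is thus at least one third of the player's regret with switching costs, minus $O(1)$. For a suitable $(b_t)$, some coloring forces regret $\tilde\Omega(T^{2/3})$. ∎

## Appendix E. Proofs of the Corollaries

Given a prior $\zeta$, let $\pi_M$ maximize $f_M$, and let $p$ be the law of $\pi_M$. Exchanging the independent copies $M$ and $M'$ gives
$$\mathbb E\,\mathrm{gap}_M(p)=\mathbb E\big[f_M(\pi_M)-f_{M'}(\pi_M)\big].\tag{10}$$

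**Corollary 6.1.** Write $M=M_{P,r}$ and $M'=M_{P',r'}$. Under any stationary policy, $\tau$ steps of $P$ contract total variation by a factor of at most $2\delta\le1/2$. Comparing $\nu_\pi^{P'}$ with its image after $\tau$ steps of $P$ therefore gives
$$\mathrm{TV}(\nu^P_\pi,\nu_\pi^{P'})\le2\tau\,\mu_\pi^{P'}\big(\mathrm{TV}(P,P')\big).$$
Let $K$ and $K'$ be the channels $(s,a)\mapsto(s',Y)$ of the two models, and put $e=H(K,K')$, a function of $(s,a)$. Then
$$f_M(\pi)-f_{M'}(\pi)\le3\lambda\,\mu_\pi^{P'}(e),\qquad\mu_\pi^{P'}(e^2)\le4H^2(M(\pi),M'(\pi)).$$
The second inequality follows from the triangle inequality and data processing.

Fix $M'$. By Cauchy–Schwarz,
$$\mathbb E_M\,\mu^{P'}_{\pi_M}(e)\le\Big(\mathbb E_M\sum_{s,a}\frac{\mu^{P'}_{\pi_M}(s,a)^2}{\mu^{P'}_p(s,a)}\Big)^{1/2}\Big(\mathbb E_M\,\mu_p^{P'}(e^2)\Big)^{1/2}.$$
The first factor is at most $\sqrt{C_{\rm cov}}$, because $\mathbb E_M\mu^{P'}_{\pi_M}=\mu_p^{P'}$. So (10) is at most $6\lambda\sqrt{C_{\rm cov}\mathbb ED_p(M,M')}$, and $\mathrm{dec}_\gamma\le9\lambda^2C_{\rm cov}/\gamma$. Apply Theorem 4.3 or Theorem 5.1.

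If $P$ has rank at most $d$, the vectors $\nu^P_\pi$ span a space of dimension at most $d$. Choose among them a basis of maximal volume. By Cramer's rule, every $\nu_\pi^P$ is a combination of this basis with coefficients in $[-1,1]$. Hence $\sum_s\max_\pi\nu^P_\pi(s)\le d$, and $C_{\rm cov}\le dA$. ∎

**Corollary 6.2.** Let $g(\pi)=\mu_\pi^P(\phi)$, so that $f_M(\pi)=\langle g(\pi),\theta_M\rangle$. Apply Cauchy–Schwarz to (10) in the geometry of $\sum_\pi p_\pi g(\pi)g(\pi)^\top$, as in Russo and Van Roy (2016). This bounds (10) by $\sqrt{d\,\mathbb ED_p(M,M')}$, so we may take $\Gamma=d$.

The vectors $g(\pi)$, over all stationary policies, lie in the unit ball of the seminorm $\sup_\theta|\langle\cdot,\theta\rangle|$, where $\theta$ ranges over the reward parameters. They admit a $1/T$-net of size at most $(3T)^d$. Let $\Pi$ index this net. Every stationary policy earns within $2\tau+3$ of some member of $\Pi$, and Theorem 4.3 applies with $\ell\le cd\log T$. ∎

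**Corollary 6.3.** Let $\Pi$ be indexed by a $T^{-2}$-net of $\mathcal K$, so that $\ell\le c(d\log T+\log|\mathcal P|)$. In the surrogate, run the convex bandit algorithm on the observations $Y$ and round its queries to the net.

Over $m\le T$ rounds, the rounded and exact observations can be coupled to agree except with probability $1/T$. Hence $C_T\le C+2$. Every $\pi_z$ earns within $2\tau+3$ of some member of $\Pi$. Apply Theorem 4.3 or Theorem 5.1. ∎
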